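# Dual Principal Component Pursuit: A Short Probability Analysis via Second Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual Principal Component Pursuit (DPCP) finds a normal vector to a subspace by minimizing an $\ell_1$ objective on the sphere. Zhu et al. (2018) proved that, for random spherical data, it succeeds even when the number $M$ of outliers is quadratic in the number $N$ of inliers. Their proof locates the critical points and then controls a discontinuous empirical process by bracketing entropy. We give a short proof that needs neither step, and no VC theory or entropy integral in their place. The observation behind it is that second differences of the objective are sums of nonnegative terms, and only their lower tails matter. The proof recovers the full theorem with explicit constants. It also raises the number of tolerated outliers from order $N^2/(dD\log^2D)$ to order $N^2/d$, where $d$ and $D$ are the subspace and ambient dimensions.

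## 1 Introduction

Robust subspace recovery asks for a linear subspace that contains part of a dataset, when the remaining points are unstructured and no labels are given. Let $\mathcal S\subset\mathbb R^D$ have dimension $d$, with $1\le d<D$. The data are unit inliers $\mathcal X=[x_1,\dots,x_N]$ in $\mathcal S$ and unit outliers $\mathcal O=[o_1,\dots,o_M]$ in $\mathbb R^D$. DPCP solves

$$
\min_{\|b\|=1}\ f(b):=\|\mathcal X^\top b\|_1+\|\mathcal O^\top b\|_1, \tag{1}
$$

and it succeeds if every global minimizer is orthogonal to $\mathcal S$. We work in the *random spherical model*: all points are independent, the inliers are uniform on the unit sphere of $\mathcal S$, and the outliers are uniform on the unit sphere of $\mathbb R^D$.

### 1.1 Related Work

**DPCP.** Tsakiris and Vidal (2015) proposed the method and gave deterministic conditions for its success. Zhu et al. (2018, Theorem 2) proved the quadratic outlier bound, which is the theorem reproved here. Ding et al. (2019, 2021) extended the theory to noisy data and to a full basis of $\mathcal S^\perp$.

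The proof of Zhu et al. is the only one we know in print. It uses Riemannian subgradients and general position to reduce the problem to four statistics of the data. The hard one measures the discontinuous map $b\mapsto\mathcal O\operatorname{sign}(\mathcal O^\top b)$. It is bounded by constructing brackets and applying a maximal inequality (van der Vaart, 1998, Corollary 19.35).

**Uniform convergence of subgradients.** Similar maps occur in one-bit sensing (Plan and Vershynin, 2013; Bilyk and Lacey, 2015), dictionary learning (Bai et al., 2018) and stochastic optimization (Ruan, 2024). The bounds in the last two papers lose logarithms of the accuracy or sample size, so they would not give $M\asymp N^2$ in fixed dimension. The standard way to avoid this loss combines the entropy bound for VC classes with Dudley's inequality; see Glasgow and Bruna (2026) for a recent bound of this kind. That route could replace the brackets, but it leaves the difficulty inside those two theorems.

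**Tools used here.** The individual ingredients of our argument are known:

- Lemma 1 is an exact penalty argument, as in Clarke (1983).
- The bound on function values in Section A.2 is that of Zhu et al.; see also Lerman et al. (2015).
- Recovering first differences from dyadic second differences goes back to Marchaud (1927).
- The lower tail bound for nonnegative summands is in Maurer (2003).
- The probability that a random hyperplane separates two vectors is familiar from Goemans and Williamson (1995).
- Absorbing a discretization error into the unknown quantity imitates the net bound for operator norms (Vershynin, 2012).

We have not seen these combined to bound the Lipschitz constant of an empirical process.

### 1.2 Main Contribution and Outline

- *Proof:* We compare each unit vector with the nearest unit normal of $\mathcal S$. This reduces the theorem to bounding the Lipschitz constant of the centered outlier term (Section 2.1). Its derivatives are dyadic sums of second differences. An elementary one-sided Chernoff bound shows that scale $r$ contributes about $\sqrt{Mr}$, so the sum is $O(\sqrt M)$ (Section A.3). Like chaining, the argument sums over scales, but it covers only the sphere and never a class of functions. Table 1 compares the approaches.
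- *Guarantee:* The resulting condition has explicit constants and does not involve $D$ (Section 2.2). For hyperplanes it has the optimal order (Section 2.3).

The complete proof consists of Sections 2.1, 3.1, 3.2 and Appendix A. We do not revisit the algorithmic results of Zhu et al.

*Table 1: Three routes to the quadratic outlier bound. All three use the textbook facts in Section A.1.*

| | Zhu et al. (2018) | Their reduction with VC theory | This paper |
|---|---|---|---|
| Reduction | critical points, four statistics | critical points, four statistics | one comparison, two statistics |
| What is covered | a class of discontinuous functions | a class of discontinuous functions | the sphere |
| What avoids $\log M$ | bracketing maximal inequality | VC entropy bound and Dudley's inequality | a geometric series |

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S^{m-1}$ for the unit sphere of $\mathbb R^m$, and $\log$ for the natural logarithm. We take $\operatorname{sign}(0)=0$. For $z$ uniform on $\mathbb S^{m-1}$, define $c_m$ by

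$$\mathbb E|z^\top v|=c_m\|v\|\qquad(v\in\mathbb R^m).$$

This is the constant $c_m$ of Zhu et al., and it is of order $1/\sqrt m$.

## 2 Global Optimality Analysis for Dual Principal Component Pursuit

### 2.1 Geometry of the Objective Function

The inlier term of $f$ grows linearly away from $\mathcal S^\perp$, while the outlier term has constant mean on the sphere. We measure the growth of the former by

$$c_{\mathcal X,\min}:=\frac1N\min_{s\in\mathcal S,\ \|s\|=1}\|\mathcal X^\top s\|_1,$$

and the fluctuation of the latter by

$$
G(v):=\sum_{j=1}^M\big(|o_j^\top v|-c_D\|v\|\big),\qquad
\Lambda:=\sup_{v\ne v'\in\mathbb R^D}\frac{|G(v)-G(v')|}{\|v-v'\|}.
$$

Note that $G(av)=aG(v)$ for $a\ge0$, and that $\Lambda\le2M<\infty$.

Write a unit vector as $b=\sin(\theta)s+\cos(\theta)n$, where $\theta\in[0,\pi/2]$ and $s\in\mathcal S$, $n\in\mathcal S^\perp$ are unit vectors. Then $\|b-n\|^2=2(1-\cos\theta)\le2\sin^2\theta$, so

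$$
f(b)-f(n)=\sin(\theta)\|\mathcal X^\top s\|_1+G(b)-G(n)\ \ge\ \big(Nc_{\mathcal X,\min}-\sqrt2\,\Lambda\big)\sin\theta. \tag{2}
$$

This proves the following lemma.

**Lemma 1.** *If $\sqrt2\,\Lambda<Nc_{\mathcal X,\min}$, then every global minimizer of (1) is orthogonal to $\mathcal S$.*

In the random model, $Nc_{\mathcal X,\min}$ is about $c_dN$, and we will show that $\Lambda=O(\sqrt M)$. Comparing the two gives the quadratic law.

### 2.2 Global Optimality

**Theorem 1.** *In the random spherical model, let $t>0$ and suppose that*

$$
(94+12t)\sqrt M<c_dN-(2+t/2)\sqrt N. \tag{3}
$$

*Then, with probability at least $1-4e^{-t^2/2}$, every global minimizer of (1) is orthogonal to $\mathcal S$.*

Section 3.1 contains the proof. The theorem of Zhu et al. follows over its whole range of parameters, with an explicit value for its universal constant.

**Corollary 1** (Zhu et al., 2018, Theorem 2). *Put $C_0=10^4$. In the random spherical model, suppose that $0<t<2(c_d\sqrt N-2)$ and*

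$$
(4+t)^2M+C_0\big(\sqrt D\log D+t\big)^2M\le\Big(c_dN-(2+t/2)\sqrt N\Big)^2. \tag{4}
$$

*Then, with probability at least $1-6e^{-t^2/2}$, every global minimizer of (1) is orthogonal to $\mathcal S$.*

### 2.3 Comparison with Existing Results

Nothing in this subsection is needed for Theorem 1 or Corollary 1.

For fixed $t$ and $N\gtrsim d$, condition (4) allows $M\lesssim N^2/(dD\log^2D)$, whereas (3) allows $M\lesssim N^2/d$. Zhu et al. suggested that order $DN^2/d$ might be attainable. The next result, proved in Section 3.3, shows that for hyperplanes the order $N^2/d$ cannot be improved if the success probability is to be close to one.

**Proposition 1.** *In the random spherical model, let $d=D-1$ and $M>16c_d^2N^2$. With probability at least $1/96$, no global minimizer of (1) is orthogonal to $\mathcal S$.*

Our argument also controls the hard statistic of Zhu et al.,

$$\eta_{\mathcal O}:=\frac1M\max_{\|b\|=1}\big\|(I-bb^\top)\mathcal O\operatorname{sign}(\mathcal O^\top b)\big\|.$$

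For orthogonal unit vectors $b$ and $w$, the quotient $\big(G(b+rw)-G(b-rw)\big)/(2r)$ tends to $w^\top\mathcal O\operatorname{sign}(\mathcal O^\top b)$ as $r\to0$. Hence $M\eta_{\mathcal O}\le\Lambda$. Lemma 2 below therefore also bounds $\eta_{\mathcal O}$, which enters their convergence guarantees.

## 3 Proofs

### 3.1 Proof of Theorem 1

The two statistics in Lemma 1 obey the following bounds, proved in Appendix A.

**Lemma 2.** *In the random spherical model, for every $t>0$,*

$$
\mathbb P\Big[Nc_{\mathcal X,\min}\ge c_dN-(2+t/2)\sqrt N\Big]\ge1-e^{-t^2/2}, \tag{5}
$$

$$
\mathbb P\Big[\Lambda\le(66+8t)\sqrt M\Big]\ge1-3e^{-t^2/2}. \tag{6}
$$

Both events hold with probability at least $1-4e^{-t^2/2}$. When they do, (3) gives

$$\sqrt2\,\Lambda\le(94+12t)\sqrt M<Nc_{\mathcal X,\min},$$

and Lemma 1 applies. ∎

### 3.2 Proof of Corollary 1

Let $R:=c_dN-(2+t/2)\sqrt N$. The restriction on $t$ says that $R>0$. Since $D\ge2$, we have $\sqrt D\log D>0.98$, so (4) implies $(98+100t)\sqrt M\le R$. Thus $(94+12t)\sqrt M\le\frac{94}{98}R<R$, and Theorem 1 applies. ∎

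### 3.3 Proof of Proposition 1

Let $\pm n$ be the unit normals of $\mathcal S$, and let $\mathcal P_{\mathcal S}$ be the orthogonal projection onto $\mathcal S$. Put $z:=\sum_j\operatorname{sign}(o_j^\top n)\mathcal P_{\mathcal S}o_j$. The summands are independent and symmetric, with norm at most $1$ and mean squared norm $d/D\ge1/2$. Hence $\mathbb E\|z\|^2\ge M/2$ and $\mathbb E\|z\|^4\le3M^2$. The Paley–Zygmund inequality $\mathbb P[W\ge\mathbb EW/2]\ge(\mathbb EW)^2/(4\mathbb EW^2)$, with $W=\|z\|^2$, shows that $\|z\|\ge\sqrt M/2$ with probability at least $1/48$.

Fix such outliers and put $s:=-z/\|z\|$. By Markov's inequality, $\|\mathcal X^\top s\|_1\le2c_dN<\|z\|$ with conditional probability at least $1/2$. Almost surely no $o_j$ is orthogonal to $n$, so $\theta\mapsto f(\sin(\theta)s+\cos(\theta)n)$ then has right derivative $\|\mathcal X^\top s\|_1-\|z\|<0$ at $0$. As $f$ is even, neither $n$ nor $-n$ is a minimizer. ∎

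## 4 Conclusions

DPCP tolerates quadratically many outliers because the inliers create a slope of order $N/\sqrt d$ away from $\mathcal S^\perp$, while the outliers create slopes of order at most $\sqrt M$ along the sphere. The second fact follows from the triangle inequality, a one-sided Chernoff bound and nets of the sphere. We have not determined the optimal dependence on $d$ and $D$ for subspaces of large codimension.

## Appendix A. Proof of Lemma 2

### A.1 Preliminaries

We use four textbook facts. Below, $\varepsilon_1,\dots,\varepsilon_n$ are independent uniform signs, independent of everything else.

1. *Symmetrization* (Shalev-Shwartz and Ben-David, 2014, Lemma 26.2). For i.i.d. $z_1,\dots,z_n$ and a countable, uniformly bounded class of measurable functions $h$,
$$\mathbb E\sup_h\sum_j\big(h(z_j)-\mathbb Eh(z_j)\big)\le2\,\mathbb E\sup_h\sum_j\varepsilon_jh(z_j).$$
2. *Contraction* (ibid., Lemma 26.9). For bounded $T\subset\mathbb R^n$,
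$$\mathbb E\sup_{a\in T}\sum_j\varepsilon_j|a_j|\le\mathbb E\sup_{a\in T}\sum_j\varepsilon_ja_j.$$
3. *Bounded differences* (McDiarmid, 1989). If $Z$ is a function of $n$ independent variables and changing any one of them changes $Z$ by at most $1$, then $\mathbb P[Z>\mathbb EZ+u]\le e^{-2u^2/n}$ for $u>0$.
4. *Nets* (Vershynin, 2012, Lemma 5.2). For $\epsilon>0$, the sphere $\mathbb S^{D-1}$ contains an $\epsilon$-net with at most $(1+2/\epsilon)^D$ points.

By continuity, the suprema defining our random variables may be taken over countable dense sets.

### A.2 Bounding $c_{\mathcal X,\min}$ and the Values of $G$

Let $z_1,\dots,z_n$ be independent and uniform on $\mathbb S^{m-1}$. Fix $\sigma\in\{-1,1\}$ and put

$$Z:=\max_{\|b\|=1}\ \sigma\sum_j\big(|z_j^\top b|-c_m\big).$$

The signs $\sigma\varepsilon_j$ are again uniform, so Facts 1 and 2 give $\mathbb EZ\le2\,\mathbb E\|\sum_j\varepsilon_jz_j\|\le2\sqrt n$. By Fact 3, $Z\le(2+t/2)\sqrt n$ with probability at least $1-e^{-t^2/2}$.

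Applied to the inliers with $\sigma=-1$, this is (5). Applied to the outliers with both values of $\sigma$, it shows that, with probability at least $1-2e^{-t^2/2}$,

$$
|G(v)|\le(2+t/2)\sqrt M\,\|v\|\qquad\text{for all }v\in\mathbb R^D. \tag{7}
$$

### A.3 Bounding $\Lambda$

**Step 1: A derivative is a sum of second differences.** For unit vectors $b,w$ and $0<r\le1$, define

$$
q_r(b,w):=\frac{G(b+rw)-G(b)}r,\qquad H_r(b,w):=G(2b+rw)-G(b)-G(b+rw).
$$

Homogeneity gives $G(2b+rw)=2G(b+rw/2)$, hence $q_{r/2}-q_r=H_r/r$. Telescoping, the one-sided directional derivative of $G$ is

$$
G'(b;w)=q_1(b,w)+\sum_{k\ge0}2^kH_{2^{-k}}(b,w). \tag{8}
$$

On every line, $G$ is continuous and piecewise smooth, and $G'(v;w)=G'(v/\|v\|;w)$ for $v\ne0$. Integrating along segments shows that $\Lambda$ is the supremum of (8) over unit $b$ and $w$. So we need only *upper* bounds on $H_r$.

**Step 2: One second difference.** Fix $b,w,r$. For $o$ uniform on $\mathbb S^{D-1}$, put

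$$
\alpha:=o^\top b,\qquad\beta:=o^\top(b+rw),\qquad Y(o):=|\alpha|+|\beta|-|\alpha+\beta|\ \ge0 .
$$

Then $H_r(b,w)=\sum_j\big(\mathbb EY-Y(o_j)\big)$. We have $Y=0$ unless $\alpha\beta<0$, and in that case $Y\le|\alpha|+|\beta|=|\alpha-\beta|=r|o^\top w|$.

If $w=\pm b$, then $Y\equiv0$. Otherwise, let $p$ be the projection of $o$ onto the plane spanned by $b$ and $w$. Its direction is uniform and independent of its length, and $\mathbb E\|p\|^2=2/D$. The event $\alpha\beta<0$ depends only on this direction. It has probability $\psi/\pi$, where $\psi\le\arcsin r\le\pi r/2$ is the angle between $b$ and $b+rw$. Since $|o^\top w|\le\|p\|$,

$$\mathbb EY^2\le r^2\cdot\frac2D\cdot\frac r2=\frac{r^3}D.$$

For $y\ge0$ we have $e^{-y}\le1-y+y^2/2$. Because $Y\ge0$, every $\lambda>0$ therefore satisfies

$$
\mathbb Ee^{\lambda(\mathbb EY-Y)}\le e^{\lambda\mathbb EY}\Big(1-\lambda\mathbb EY+\tfrac{\lambda^2}2\mathbb EY^2\Big)\le e^{\lambda^2r^3/(2D)}.
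$$

Multiplying over the $M$ outliers, applying Markov's inequality and optimizing $\lambda$ gives

$$
\mathbb P\Big[H_r(b,w)/r>\sqrt{2Mru/D}\Big]\le e^{-u}\qquad(u>0). \tag{9}
$$

**Step 3: A union bound.** For each $k\ge0$, Fact 4 provides a net $\mathcal N_k\subset\mathbb S^{D-1}$ of mesh $\epsilon_k:=4^{-k}/24$ with

$$|\mathcal N_k|\le(49\cdot4^k)^D\le e^{4D(k+1)}.$$

Apply (9) to every pair in $\mathcal N_k$, with $r=2^{-k}$ and $u=9D(k+1)+t^2/2$. The failure probabilities, over all pairs and all $k$, sum to at most $e^{-t^2/2}\sum_{k\ge0}e^{-D(k+1)}\le e^{-t^2/2}$. Outside this failure event, using $D\ge2$,

$$
2^kH_{2^{-k}}(b,w)\le a_k\sqrt M\quad\text{for all }k\ge0\text{ and }b,w\in\mathcal N_k, \tag{10}
$$

where $a_k:=2^{-k/2}\sqrt{18(k+1)+t^2/2}$. With $\kappa:=2+\sqrt2$, we have $\sum_k2^{-k/2}=\kappa$ and $\sum_k(k+1)2^{-k/2}=\kappa^2$. The Cauchy–Schwarz inequality then gives

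$$\sum_{k\ge0}a_k\le\kappa\sqrt{18\kappa+t^2/2}\le27+\tfrac52t.$$

**Step 4: Absorbing the net error.** Assume (7) and (10), which hold together with probability at least $1-3e^{-t^2/2}$. Let $b,w$ be arbitrary unit vectors. Replacing them by their nearest points in $\mathcal N_k$ moves the three arguments of $G$ in $H_{2^{-k}}$ by at most $3\epsilon_k$, $\epsilon_k$ and $2\epsilon_k$. Since $G$ is $\Lambda$-Lipschitz,

$$
2^kH_{2^{-k}}(b,w)\le a_k\sqrt M+6\cdot2^k\epsilon_k\Lambda=a_k\sqrt M+2^{-k}\,\frac\Lambda4 .
$$

Also, (7) gives $q_1(b,w)=G(b+w)-G(b)\le3(2+t/2)\sqrt M$. Inserting these bounds in (8) and taking the supremum over $b$ and $w$, we obtain

$$\Lambda\le(33+4t)\sqrt M+\frac\Lambda2 .$$

As $\Lambda$ is finite, $\Lambda\le(66+8t)\sqrt M$. This proves (6). ∎
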